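# Minimax-Optimal Offline Reinforcement Learning under Linear Realizability and Single-Policy Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular Markov decision processes (MDPs), the sample complexity of offline reinforcement learning under single-policy concentrability is known up to logarithmic factors. We determine it for large state spaces, assuming that the Q-function of every policy is linear in $d$ known features. We assume neither Bellman completeness nor any model of the transitions, the density ratios or the behavior policy. Suppose that the horizon is $H$ and that the logged episodes cover one optimal policy with coefficient $C^\star$. Then $\widetilde O(H^3dC^\star/\varepsilon^2)$ episodes suffice to find an $\varepsilon$-optimal policy for every $\varepsilon\in(0,1]$, and this is optimal up to a logarithmic factor. The tabular rate therefore persists with the number of states replaced by the dimension. The algorithm is model-free, but it is not computationally efficient.

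## 1 Introduction

Offline reinforcement learning (RL) aims to extract a good policy from episodes that have already been collected. Such data rarely cover the whole environment, so it is natural to require only that they cover one optimal policy. This condition is called single-policy concentrability (Rashidinejad et al., 2021; Xie et al., 2021b).

Under this condition, Shi et al. (2022) showed that a pessimistic model-free algorithm attains the optimal $\widetilde O(H^3SC^\star/\varepsilon^2)$ episodes in MDPs with $S$ states, provided that $\varepsilon\le 1/H$. They proposed extending the theory to low-complexity function approximation.

The basic assumption in that setting is *realizability*: value functions are simple, even if the dynamics are not. Most offline guarantees need more, typically that the function class be closed under Bellman backups. When the data are isolated transitions, realizability is provably insufficient, even if it holds for every policy (Wang et al., 2021; Foster et al., 2022). Complete episodes do allow polynomial bounds when *all* policies are covered (Tkachuk et al., 2024), but those bounds are far above the tabular rate. This leaves the following question.

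> With linear realizability and coverage of one optimal policy, is offline RL statistically any harder than in the tabular case?

### 1.1 Main contributions

For accuracy $\varepsilon\le1$, we show that it is not.

- A first algorithm, **Reset-Balance**, competes with every policy whose concentrability coefficient is at most $C$. It needs $\widetilde O(H^4dC/\varepsilon^2)$ episodes (Theorem 1).

- A variance-restricted version, **Reset-Balance-VR**, finds an $\varepsilon$-optimal policy from
$$\widetilde O\Big(\frac{H^3dC^\star}{\varepsilon^2}+\frac{H^3dC^\star}{\varepsilon}\Big)$$
episodes (Theorem 2). This is our main result. A lower bound (Theorem 3) shows that it is optimal in all four parameters for $\varepsilon\le 1$.

The upper bounds depend logarithmically on the number of actions. They do not depend on the number of states or on the norms of the features and parameters.

| Result | Structure | Coverage | Episodes |
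|---|---|---|---|
| Shi et al. (2022) | tabular | one policy | $H^3SC^\star/\varepsilon^2+H^4SC^\star/\varepsilon$ |
| Li et al. (2024) | tabular | one policy | $H^3SC^\star/\varepsilon^2$ |
| Tkachuk et al. (2024) | linear realizability | all policies | $H^7d^4C_{\rm all}^4/\varepsilon^2$ |
| **Theorem 1** | linear realizability | one policy | $H^4dC^\star/\varepsilon^2$ |
| **Theorem 2** | linear realizability | one policy | $H^3dC^\star/\varepsilon^2+H^3dC^\star/\varepsilon$ |
| **Lower bound** (Theorem 3) | linear realizability | one policy | $H^3dC^\star/\varepsilon^2$ |

*Table 1: Episodes needed for an $\varepsilon$-optimal policy, omitting logarithms. Here $C_{\rm all}\ge C^\star$ is the all-policy coefficient.*

### 1.2 Related works

**Pessimism with function approximation.** Partial-coverage guarantees are known for linear MDPs (Jin et al., 2021) and under Bellman closedness (Zanette et al., 2021; Xie et al., 2021a). Yin et al. (2022) and Xiong et al. (2023) obtain variance-aware bounds for linear MDPs with well-conditioned feature covariances. Linear MDPs are a special case of our setting. Liu et al. (2026) show that realizability of $Q^\star$ alone is insufficient under partial coverage.

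**All-policy linear realizability.** Weisz et al. (2023) discovered that such an MDP behaves like a linear MDP once one skips the states where actions hardly matter. Lemma 3 is an exact version of their observation. Tkachuk et al. (2024) brought it to offline RL, and Tkachuk et al. (2025) treated evaluation and sharpened the analysis. Zheng (2026) gave a polynomial-time algorithm. These offline results assume that all policies are covered. A recent preprint (arXiv:2612.28655) treats evaluation when only the target policy is covered. Unlike some of these works, we address neither misspecification nor computation.

**Weights and moment matching.** Choosing importance weights to satisfy flow constraints is a standard technique (Uehara et al., 2020; Zhan et al., 2022; Ozdaglar et al., 2023). It usually assumes a class containing a true density ratio, whereas we construct adequate weights from value realizability. We also use maximum-entropy feature matching (Ziebart et al., 2008; see Moulin et al., 2025, for imitation under realizability) and tests of Bellman residuals (Zanette and Wainwright, 2022).

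**Variance control.** Sharp horizon dependence comes from the law of total variance (Azar et al., 2013). That law applies to true occupancy distributions, and our weights need not define one. Overcoming this is the main difficulty in Theorem 2. We split the value function into a reference and a small remainder, in the spirit of Shi et al. (2022).

### 1.3 Notation and paper organization

We write $x\lesssim y$ or $x=O(y)$ to hide universal constants, and $x_+=\max\{x,0\}$. For a function $Y$ of an episode, $\mathbb EY$ is its mean under the behavior policy and $\mathbb E_KY$ is its average over the dataset. We set $\|Y\|=(\mathbb EY^2)^{1/2}$ and $\|Y\|_K=(\mathbb E_KY^2)^{1/2}$.

Section 2 formulates the problem, Section 3 presents the algorithms and theorems, and Section 4 gives the analysis. Section 5 discusses limitations. The appendices prove the lemmas and the lower bound.

## 2 Background and problem formulation

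### 2.1 Finite-horizon MDPs with linear Q-functions

The MDP has a finite but arbitrarily large state space $\mathcal S$, an action space $\mathcal A$ of size $A$, and horizon $H$. Its kernels $P_h$, rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ and initial distribution $\rho$ are unknown.

Policies are Markov and possibly randomized unless stated otherwise. We write $f_h(s,\pi)=\sum_a\pi_h(a|s)f_h(s,a)$ and $y_1(\rho)=\sum_s\rho(s)y_1(s)$. Value functions satisfy
$$Q_h^\pi=r_h+P_hV^\pi_{h+1},\qquad V_h^\pi(s)=Q_h^\pi(s,\pi),$$
and $V^\star,Q^\star$ are the optimal ones. Every function with index $H+1$ is zero. The law of $(s_h,a_h)$ under $\pi$ is $d_h^\pi$.

**Assumption 1 (linear realizability).** Features $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ are known. For every $\pi$ and $h$, there is a $\theta\in\mathbb R^d$ with $Q_h^\pi=\langle\phi_h,\theta\rangle$.

We call a function of this form *linear*.

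### 2.2 Offline RL under single-policy concentrability

The dataset consists of $K$ independent episodes $(s_h,a_h,r_h)_{h\le H}$ of an unknown behavior policy $\mu$. This policy may depend on the history within an episode. Let $d_h^\mu$ be the law of $(s_h,a_h)$ under $\mu$. With $0/0=0$, define
$$w_h^\pi=d_h^\pi/d_h^\mu,\qquad C^\pi=\max_{h,s,a}w_h^\pi(s,a).$$

**Assumption 2 (single-policy concentrability).** Some optimal policy $\pi^\star$ has $C^\star:=C^{\pi^\star}<\infty$.

The goal is a policy $\widehat\pi$ with $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\varepsilon$.

## 3 Balancing with reset weights: algorithms and theory

In the algorithms and their analysis, **rewards are divided by $H$**, so that returns and values lie in $[0,1]$. The theorems are stated in the original units.

Both algorithms take a cap $C\ge1$ and a confidence level $\delta\in(0,1)$. For a sufficiently large universal constant $c_{\rm b}$, set
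$$\iota=\log\frac{2AK}{\delta},\qquad \kappa=c_{\rm b}\sqrt{\frac{dH\iota}{K}},\qquad \chi=CH\kappa^2,\qquad \eta=\kappa\sqrt C+\chi .$$
The confidence radius of a statistic $Y$ is $\mathrm{rad}(Y)=\kappa\|Y\|_K+\chi$.

### 3.1 Reset-Balance: pessimism through flow constraints

The density ratio $w^\pi$ can be arbitrarily complicated, so we do not estimate it. We use weights that are reset at some states and carried forward at the others.

A *scheme* $\omega=(Z_h,w_h)_{h\le H}$ consists of sets $Z_h\subseteq\mathcal S$, with $Z_1=\mathcal S$, and functions $w_h:\mathcal S\times\mathcal A\to[0,C]$. Along an episode it defines
$$W_0=1,\qquad W_h=\begin{cases}w_h(s_h,a_h),& s_h\in Z_h,\\ W_{h-1},& s_h\notin Z_h.\end{cases}$$

We use three classes, each with $O(d)$ unrestricted parameters per step. Closures are pointwise, and $\mathrm{sig}(x)=1/(1+e^{-x})$.

- $\mathcal F$ consists of the sequences $f=(f_h)$ of linear functions with values in $[0,1]$.
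- $\Pi$ is the closure of the policies $\pi_h(a|s)\propto\exp\langle\phi_h(s,a),\theta_h\rangle$.
- $\Omega$ consists of the schemes in which, for $h\ge2$,
$$Z_h=\{s:\ a\mapsto\langle\phi_h(s,a),\theta'_h\rangle\text{ is not constant}\}$$
for some $\theta_h'$, and each $w_h$ lies in the closure of
$$\big\{C\,\mathrm{sig}\big(\langle\phi_h,\theta\rangle+t\langle\phi_h,\vartheta\rangle^2\big):\ \theta,\vartheta\in\mathbb R^d,\ t\in\mathbb R\big\}.$$

Define the weighted return and the flow imbalance by
$$R_\omega=\sum_hW_hr_h,\qquad B_{\omega,\pi}(f)=\sum_h\big[W_{h-1}f_h(s_h,\pi)-W_hf_h(s_h,a_h)\big].$$
Call $(\omega,\pi)\in\Omega\times\Pi$ *balanced* if
$$\mathbb E_KB_{\omega,\pi}(f)\ge-\mathrm{rad}\big(B_{\omega,\pi}(f)\big)\quad\text{for all }f\in\mathcal F .$$

> **Algorithm 1 (Reset-Balance).** Maximize $\mathbb E_KR_\omega$ over balanced pairs $(\omega,\pi)$. Output the policy of a maximizer.

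Every scheme satisfies $V_1^\pi(\rho)=\mathbb ER_\omega+\mathbb EB_{\omega,\pi}(Q^\pi)$. Up to sampling error, the weighted return of a balanced pair is therefore a lower estimate of its policy's value. This holds whichever reset sets are chosen.

If a feasible set in either algorithm is empty, the output is arbitrary.

### 3.2 Theoretical guarantees for Reset-Balance

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$V_1^\pi(\rho)-V_1^{\widehat\pi}(\rho)\lesssim\sqrt{\frac{H^4dC\iota}{K}}$$
*simultaneously for all policies $\pi$ with $C^\pi\le C$.*

### 3.3 Reset-Balance-VR for optimal offline RL

Balance constrains only first moments. Balanced weights may still concentrate on noisy transitions at every step, which costs a factor of $H$ in variance. To exclude such weights, we build a confidence set for $Q^\star$ and require small variance for each of its members.

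For $g\in\mathcal F$, let $v^g_h(s)=\max_ag_h(s,a)$ and
$$X_\omega(g)=\sum_hW_h\big[r_h+v^g_{h+1}(s_{h+1})-g_h(s_h,a_h)\big].$$
The universal constants $c_1,c_2$ below are chosen sufficiently large, in that order.

> **Algorithm 2 (Reset-Balance-VR).**
>
> 1. Let $\mathcal G$ be the set of $g\in\mathcal F$ with $\mathbb E_KX_\omega(g)\le\mathrm{rad}(X_\omega(g))$ for all $\omega\in\Omega$.
> 2. Keep its most pessimistic members:
> $$\mathcal G^\star=\Big\{g\in\mathcal G:\ \mathbb E_Kv_1^g(s_1)\le\min_{g'\in\mathcal G}\mathbb E_Kv_1^{g'}(s_1)+c_1\eta\Big\}.$$
> 3. Maximize $\mathbb E_KR_\omega$ over balanced pairs that satisfy
> $$\|X_\omega(g)\|_K^2\le c_2C(1+H\eta)\quad\text{for all }g\in\mathcal G^\star.\tag{1}$$
> Output the policy of a maximizer.

### 3.4 Theoretical guarantees for Reset-Balance-VR

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $C\ge C^\star$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies*
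$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\lesssim\sqrt{\frac{H^3dC\iota}{K}}+\frac{H^3dC\iota}{K}.$$

A target accuracy can replace knowledge of $C^\star$. Given $\varepsilon\le1$, take $C=K\varepsilon^2/(cH^3d\iota)$ for a large universal constant $c$. Whenever $K\ge cH^3dC^\star\iota/\varepsilon^2$, we have $C\ge C^\star$, and the output is $\varepsilon$-optimal with probability at least $1-\delta$.

**Theorem 3.** *Let $d\ge8$, $H\ge4$, $C\ge2$ and $K\ge1$. For every algorithm there is a two-action instance satisfying Assumptions 1 and 2, with $C^\star\le C$, on which the expected suboptimality is at least a universal constant times*
$$\min\Big\{H,\ \sqrt{H^3dC/K}\Big\}.$$

**Comparison with the tabular theory.** In terms of $T=KH$ transitions, Theorem 2 requires $\widetilde O(H^4dC^\star/\varepsilon^2+H^4dC^\star/\varepsilon)$ samples. This is the bound of Shi et al. (2022) with $d$ in place of $S$, and with a second term smaller by a factor of $H$. One-hot features have $d=SA$, so it recovers the tabular rate when $A$ is bounded.

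## 4 Analysis

Theorems 1 and 2 are trivial if $\eta>1$. We therefore assume $\eta\le1$, which implies $K\ge16$.

Let $\mathcal Y$ consist of $R_\omega$, $B_{\omega,\pi}(f)$, $X_\omega(g)$, $v_1^g(s_1)$ and their negatives, over all $\omega\in\Omega$, $\pi\in\Pi$ and $f,g\in\mathcal F$.

**Lemma 1.** *With probability at least $1-\delta$, every $Y\in\mathcal Y$ satisfies*
$$|\mathbb E_KY-\mathbb EY|\le\mathrm{rad}(Y),\qquad\|Y\|_K\le2\|Y\|+CH\kappa,\qquad\|Y\|\le2\|Y\|_K+CH\kappa .$$
*In particular, $\mathrm{rad}(Y)\le2\kappa\|Y\|+2\chi$.*

We work on this event from now on. The next lemma shows that a nonnegative part of a statistic absorbs its own fluctuations.

**Lemma 2.** *Let $Y\in\mathcal Y$ satisfy $\mathbb E_KY\le\mathrm{rad}(Y)$. Then $\mathbb EY\le4\kappa\|Y\|+4\chi$. If moreover $Y=N+J$ with $0\le N\le2CH$, then*
$$\mathbb EN\le-2\,\mathbb EJ+8\kappa\|J\|+40\chi .$$

### 4.1 Analysis of Reset-Balance

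**Step 1: identifying the right reset sets.** Let $Z_1^\star=\mathcal S$. For $h\ge2$, let
$$Z_h^\star=\{s:\ Q_h^\pi(s,\cdot)\text{ is not constant for some }\pi\}.$$
Write $I_h=\mathbb 1\{s_h\in Z_h^\star\}$. Let $\tau=\tau(h)$ be the first $k>h$ with $I_k=1$, or $H+1$ if there is none.

**Lemma 3.** *The sets $Z^\star_h$ have the form allowed in $\Omega$. There are linear functions $\bar r_h$ and, for every sequence $y=(y_k)$ of state functions, linear functions $\bar P_hy$ such that*
$$\mathbb E\Big[\sum_{j=h}^{\tau-1}r_j\,\Big|\,s_1,a_1,\dots,s_h,a_h\Big]=\bar r_h(s_h,a_h),$$
$$\mathbb E\big[y_\tau(s_\tau)\,\big|\,s_1,a_1,\dots,s_h,a_h\big]=\bar P_hy(s_h,a_h).$$
*These identities hold, with the same functions, under every history-dependent policy.*

For sequences $u,F$ of state-action functions, put
$$[u,F]=\sum_h\mathbb E\big[I_h\,u_h(s_h,a_h)F_h(s_h,a_h)\big].$$
If $C^\pi<\infty$, then $[w^\pi,F]$ is the mean of $\sum_hI_hF_h$ under $\pi$. Cutting an episode of $\pi$ at its reset times gives
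$$[w^\pi,\bar r]=V_1^\pi(\rho),\qquad[w^\pi,\bar Py]=[w^\pi,y]-y_1(\rho).\tag{2}$$

**Step 2: constructing an exactly balanced pair.** Although $\pi$, $\mu$ and $w^\pi$ may all be complicated, they have a substitute with $O(dH)$ parameters.

**Lemma 4.** *If $C^\pi\le C$, there are $\omega^\circ=(Z^\star,w^\circ)\in\Omega$ and $\pi^\circ\in\Pi$ such that:*

1. *$[w^\circ,F]=[w^\pi,F]$ whenever each $F_h$ is a linear function plus a multiple of $(Q_h^\star)^2$;*
2. *$\mathbb ER_{\omega^\circ}=V_1^\pi(\rho)$;*
3. *$\mathbb EB_{\omega^\circ,\pi^\circ}(f)=0$ for all $f\in\mathcal F$.*

By Lemma 1, this pair is balanced. Since $0\le R_{\omega^\circ}\le C$ and its mean is at most one, $\|R_{\omega^\circ}\|^2\le C$. Hence
$$\mathbb E_KR_{\omega^\circ}\ge V_1^\pi(\rho)-2\eta.\tag{3}$$

**Step 3: controlling an arbitrary balanced pair.** Define the martingale sum
$$M_\omega(y)=\sum_hW_h\big[y_{h+1}(s_{h+1})-P_hy_{h+1}(s_h,a_h)\big].$$

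**Lemma 5.** *Let $(\omega,\pi)$ be balanced.*

1. *$\mathbb E_KR_\omega\le V_1^\pi(\rho)+O\big(\eta+\kappa\|M_\omega(V^\pi)\|\big)$.*
2. *Let $f\in\mathcal F$ and $y_h:\mathcal S\to[0,1]$ satisfy $P_hy_{h+1}\le f_h$ and $f_h(\cdot,\pi)\le y_h$ for all $h$. Then*
$$\|M_\omega(y)\|^2\lesssim CH\big(y_1(\rho)+\chi\big).$$

**Step 4: putting the pieces together.** Let $(\widehat\omega,\widehat\pi)$ be the maximizer. Since $(\omega^\circ,\pi^\circ)$ is feasible, (3) and Lemma 5(1) give
$$V_1^\pi(\rho)-V_1^{\widehat\pi}(\rho)\lesssim\eta+\kappa\|M_{\widehat\omega}(V^{\widehat\pi})\|.\tag{4}$$
Lemma 5(2), applied with $(f,y)=(Q^{\widehat\pi},V^{\widehat\pi})$, bounds the last term by $O(\sqrt\chi)$. Also $\eta\le2\sqrt\chi$. Multiplying by $H$ proves Theorem 1. ∎

### 4.2 Analysis of Reset-Balance-VR

The key fact is that constraint (1) controls the true optimal Q-function while leaving the pair of Lemma 4 feasible.

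**Lemma 6.** *Under the hypotheses of Theorem 2, $Q^\star\in\mathcal G^\star$. Moreover, the scheme $\omega^\circ$ associated with $\pi^\star$ satisfies (1).*

Consequently, (4) holds for Algorithm 2 with $\pi=\pi^\star$. Let $U=V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)$, and split
$$M_{\widehat\omega}(V^{\widehat\pi})=M_{\widehat\omega}(V^\star)-M_{\widehat\omega}(V^\star-V^{\widehat\pi}).$$

The first term equals $X_{\widehat\omega}(Q^\star)$. By (1) and Lemmas 1 and 6,
$$\kappa\|M_{\widehat\omega}(V^\star)\|\lesssim\kappa\sqrt C+\sqrt{\chi\eta}+\chi\lesssim\eta .$$

For the second term, take $f=Q^\star-Q^{\widehat\pi}\in\mathcal F$ and $y=V^\star-V^{\widehat\pi}$. Then $f_h=P_hy_{h+1}$. Also $f_h(\cdot,\widehat\pi)\le y_h$, because $Q_h^\star(\cdot,\widehat\pi)\le V_h^\star$. Lemma 5(2) yields
$$\kappa\|M_{\widehat\omega}(V^\star-V^{\widehat\pi})\|\lesssim\sqrt{\chi(U+\chi)}.$$

Substituting into (4) gives $U\lesssim\eta+\sqrt{\chi U}$, and therefore $U\lesssim\eta$. Multiplying by $H$ proves Theorem 2. ∎

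## 5 Discussions

For $\varepsilon\le1$, linear realizability and single-policy concentrability give the same minimax rate as the tabular problem. Additionally assuming Bellman completeness or a linear transition model cannot improve this rate by more than a logarithmic factor, since the instances of Theorem 3 have both properties.

Three questions are not settled here. First, our programs are nonconvex, and we do not know a polynomial-time algorithm with the optimal rate. Second, Lemma 3 uses exact realizability, so the proof does not cover misspecified features. Third, for $1<\varepsilon\le H$, the upper and lower bounds differ by a factor of $\varepsilon$.

## Appendix A. Technical lemmas

### A.1 Proof of Lemma 1

We use two published results.

*Uniform empirical Bernstein inequality* (Maurer and Pontil, 2009, Theorem 6). Let $K\ge16$. Suppose a class of $[0,1]$-valued functions has a sup-norm $1/K$-cover of size at most $\mathcal N$ on every $2K$ points. Put $\Lambda=\log(10\mathcal N/\delta)$. With probability at least $1-\delta$, every $F$ in the class satisfies
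$$\mathbb EF-\mathbb E_KF\le\sqrt{18\widehat{\rm Var}(F)\Lambda/K}+15\Lambda/(K-1),$$
where $\widehat{\rm Var}$ is the sample variance.

*Sign patterns* (Warren, 1968; Pollack and Roy, 1993). Any $n$ real polynomials of degree at most three in $p$ variables realize at most $(cn)^p$ patterns in $\{-,0,+\}^n$, for a universal $c$.

Fix $2K$ episodes and $\gamma\in(0,1)$. Take a grid of spacing $\gamma$ on $[-L,L]$, where $L=1+\log(A^2/\gamma)$. At each visited state and for all actions, record:

- the signs of the linear differences that define $Z_h$;
- the grid positions of $f_h$, of the argument of $\mathrm{sig}$ in $w_h$, and of each difference of two logits of $\pi_h$.

Equal records give the same membership in $Z_h$. They also give values of $f_h$, $w_h/C$ and $\pi_h$ that agree to $O(\gamma)$, the last in $\ell_1$. For the policy, write $\pi(a|s)=1/\sum_{a'}e^{x_{a'}-x_a}$. Truncating the differences to $[-L,L]$ changes each probability by at most $Ae^{-L}$. Perturbing them by $\gamma$ changes it by a factor of at most $e^\gamma$.

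Each record is a sign pattern of $\mathrm{poly}(A,K,1/\gamma)$ polynomials of degree at most three in $O(d)$ variables. Over all steps there are thus $(2AK/\gamma)^{O(dH)}$ records. Taking closures enlarges the covering radius by an arbitrarily small amount.

Every $Y\in\mathcal Y$ obeys $|Y|\le2CH$, and the records determine $Y'=Y/(2CH)$ to within $O(\gamma)$. Taking $\gamma$ to be a small multiple of $1/K$ gives $\Lambda\lesssim dH\iota$.

Apply the Bernstein inequality to the class of functions $(1+Y')/2$, $Y'^2$ and $1-Y'^2$. With $\kappa_0=\kappa/c_{\rm b}$, we obtain
$$|\mathbb EY-\mathbb E_KY|\lesssim\kappa_0\|Y\|_K+CH\kappa_0^2,$$
$$\big|\|Y\|^2-\|Y\|_K^2\big|\le\tfrac12\|Y\|_K^2+O\big((CH\kappa_0)^2\big).$$
The lemma follows for large $c_{\rm b}$. ∎

### A.2 Proof of Lemma 2

Lemma 1 gives $\mathbb EY\le2\,\mathrm{rad}(Y)\le4\kappa\|Y\|+4\chi$. Since $\|N\|^2\le2CH\,\mathbb EN$,
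$$4\kappa\|N\|\le4\sqrt{2\chi\,\mathbb EN}\le\tfrac12\mathbb EN+16\chi .$$
Use $\|Y\|\le\|N\|+\|J\|$ and rearrange. ∎

### A.3 Moment matching

**Lemma 7.** *Let $x$ and $z$ range over finite sets. Let $m(x)\ge0$, let $p^\circ(z|x)$ be a probability kernel, and let $\Phi(x,z)\in\mathbb R^k$. Some $p$ in the closure of the family $p_\theta(z|x)\propto\exp\langle\Phi(x,z),\theta\rangle$ satisfies*
$$\sum_{x,z}m(x)p(z|x)\Phi(x,z)=\sum_{x,z}m(x)p^\circ(z|x)\Phi(x,z).$$

*Proof.* The function $\ell(\theta)=-\sum m\,p^\circ\log p_\theta$ is smooth and nonnegative. Its gradient is $\sum m\,(p_\theta-p^\circ)\Phi$. At a minimizer of $\ell(\theta)+\lambda\|\theta\|_2^2$, this gradient has norm $2\lambda\|\theta\|_2\le2\sqrt{\lambda\ell(0)}$. Let $\lambda\to0$ and take a limit point of the kernels. ∎

## Appendix B. Proof of lemmas for Reset-Balance (Theorem 1)

### B.1 Proof of Lemma 3

**The reset sets.** Fix $h\ge2$ and consider the span of all $Q_h^\pi$. Its members are linear, and they are constant in the action outside $Z_h^\star$. For each $s\in Z_h^\star$, the members that are constant at $s$ form a proper subspace. A real vector space is not a finite union of proper subspaces. Hence some member is nonconstant exactly on $Z_h^\star$.

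**Two closure properties.** Let $\mathcal D_h$ be the span of the differences $Q_h^\pi-Q_h^{\pi'}$. Its members are linear. For $h<H$ we claim:

(a) If $y$ is supported on $Z_{h+1}^\star$, then $P_hy\in\mathcal D_h$.

(b) If $f\in\mathcal D_{h+1}$, then $\mathbb 1\{s\notin Z_{h+1}^\star\}f$ is a state function whose image under $P_h$ lies in $\mathcal D_h$.

For (a), take $s'\in Z_{h+1}^\star$ and choose $\pi,a,a'$ with $Q_{h+1}^\pi(s',a)\ne Q_{h+1}^\pi(s',a')$. Modify $\pi$ at step $h+1$ and state $s'$, once to play $a$ and once to play $a'$. The two resulting Q-functions at step $h$ differ by a nonzero multiple of $P_h(s'|\cdot,\cdot)$. Linearity gives (a).

For (b), it suffices to take $f=Q^\pi_{h+1}-Q^{\pi'}_{h+1}$. The state function then differs from $V^\pi_{h+1}-V^{\pi'}_{h+1}$ only on $Z^\star_{h+1}$. Now use (a) and $P_h(V^\pi_{h+1}-V^{\pi'}_{h+1})=Q_h^\pi-Q_h^{\pi'}$.

**Conclusion.** Define $\bar P_Hy=0$ and
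$$\bar P_hy=P_h\big(\mathbb 1\{s\in Z^\star_{h+1}\}\,y_{h+1}+\mathbb 1\{s\notin Z^\star_{h+1}\}\,\bar P_{h+1}y\big).$$
By backward induction, $\bar P_hy\in\mathcal D_h$. It is the claimed conditional expectation under any policy, because $\bar P_{h+1}y$ does not depend on the action outside $Z^\star_{h+1}$.

Outside the reset sets, every action is optimal. So $\sum_{j=h}^{\tau-1}r_j+V_\tau^\star(s_\tau)$ has conditional mean $Q_h^\star(s_h,a_h)$ under any policy. We may therefore take $\bar r_h=Q_h^\star-\bar P_hV^\star$. ∎

### B.2 Proof of Lemma 4

**The weights.** For each $h$, apply Lemma 7 with $x=(s,a)$, $z\in\{0,1\}$ and
$$m=\mathbb 1\{s\in Z_h^\star\}\,d_h^\mu,\qquad p^\circ(1|x)=w_h^\pi(x)/C,\qquad\Phi=z\cdot\big(\phi_h,(Q_h^\star)^2\big).$$
Set $w_h^\circ=Cp(1|\cdot)$. This scheme belongs to $\Omega$ and satisfies claim 1.

Its weights are constant from one reset until the next. By claim 1 and (2),
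$$\mathbb ER_{\omega^\circ}=[w^\circ,\bar r]=[w^\pi,\bar r]=V_1^\pi(\rho),$$
which is claim 2. For the same reason, every $y$ satisfies
$$\sum_{h\ge2}\mathbb E[W_{h-1}I_hy_h(s_h)]=[w^\circ,\bar Py]=[w^\pi,\bar Py]=[w^\pi,y]-y_1(\rho).$$
Let $m_h(s)=\mathbb E[W_{h-1}\mathbb 1\{s_h=s\}]$. Taking $y$ to be an indicator shows that $m_h(s)=\sum_ad_h^\pi(s,a)$ for $s\in Z_h^\star$ and $h\ge2$. This also holds at $h=1$, since $W_0=1$.

**The policy.** Define a kernel by
$$p_h^\circ(a|s)=\begin{cases}\pi_h(a|s),&s\in Z_h^\star,\\ \mathbb E[W_{h-1}\mathbb 1\{s_h=s,a_h=a\}]/m_h(s),&s\notin Z_h^\star,\end{cases}$$
with an arbitrary choice where $m_h(s)=0$. Then
$$\sum_{s,a}m_h(s)p_h^\circ(a|s)\phi_h(s,a)=\mathbb E[W_h\phi_h(s_h,a_h)].$$
On $Z_h^\star$ this follows from claim 1, and elsewhere it follows from $W_h=W_{h-1}$.

Lemma 7 with $\Phi=\phi_h$ replaces $p_h^\circ$ by a kernel $\pi_h^\circ$ of the form allowed in $\Pi$, without changing the left side. Thus
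$$\mathbb E[W_{h-1}\phi_h(s_h,\pi^\circ)]=\mathbb E[W_h\phi_h(s_h,a_h)]$$
for every $h$, which gives claim 3. ∎

### B.3 Proof of Lemma 5

**Part 1.** Put $m=\|M_\omega(V^\pi)\|$. The Bellman equation gives
$$-B_{\omega,\pi}(Q^\pi)=R_\omega-V_1^\pi(s_1)-M_\omega(V^\pi).$$
Balance allows us to apply Lemma 2 to this statistic. Its second conclusion, with $N=R_\omega$, gives $\mathbb ER_\omega\lesssim1+\kappa m$. Since $\kappa\sqrt C\le\eta\le1$,
$$\kappa\|R_\omega\|\le\kappa\sqrt{C\,\mathbb ER_\omega}\lesssim\eta+\kappa m.$$
Its first conclusion now gives
$$\mathbb ER_\omega-V_1^\pi(\rho)\le4\kappa(\|R_\omega\|+1+m)+4\chi\lesssim\eta+\kappa m.$$
Finally, $\mathbb E_KR_\omega-\mathbb ER_\omega\le2\kappa\|R_\omega\|+2\chi$ by Lemma 1.

**Part 2.** Let $x=\max_j\mathbb E[W_jf_j(s_j,a_j)]$, attained at $j=h$. We have $W_j^2\le CW_j$ and $P_jy_{j+1}^2\le P_jy_{j+1}\le f_j$. Hence $M_\omega(y)$ and each of its partial sums have second moment at most $CHx$.

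Let $f'=(f_1,\dots,f_h,0,\dots,0)\in\mathcal F$. Evaluating functions along the episode, we can write $-B_{\omega,\pi}(f')=N+J$, where
$$N=\sum_{j\le h}W_{j-1}\big(y_j-f_j(s_j,\pi)\big)+\sum_{j<h}W_j\big(f_j-P_jy_{j+1}\big)+W_hf_h,$$
$$J=-y_1(s_1)-\sum_{j<h}W_j\big(y_{j+1}(s_{j+1})-P_jy_{j+1}\big).$$
Here $0\le N\le2CH$ and $\mathbb EN\ge x$. Also $\mathbb EJ=-y_1(\rho)$ and $\|J\|^2\le y_1(\rho)+CHx$. Lemma 2 gives
$$x\le2y_1(\rho)+8\kappa\sqrt{y_1(\rho)}+8\sqrt{\chi x}+40\chi .$$
Since $\kappa^2\le\chi$, it follows that $x\lesssim y_1(\rho)+\chi$. ∎

## Appendix C. Proof of Lemma 6 for Reset-Balance-VR (Theorem 2)

Write $w^\star=w^{\pi^\star}$. Fix $g\in\mathcal G$ and put $v=v^g$. With $\psi(x)=3x-x^2$, define
$$q=\bar r+\bar Pv,\qquad b=q-g,\qquad e=q-v,\qquad\sigma=\psi(q)-\bar P\psi(v).$$
By Lemma 3, the functions $q$, $b$ and $\sigma+q^2$ are linear. Also $0\le q\le2$ and $e\le b$.

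**Step 1: decomposing the residual.** Let $D_h=\sum_{j=h}^{\tau-1}r_j+v_\tau(s_\tau)-q_h(s_h,a_h)$. Given the history through $a_h$, its mean is zero. Since $(x+y)^2\le y^2+3x$ for $x,y\in[0,1]$, its conditional variance is at most
$$\bar P_h(v^2)+3\bar r_h-q_h^2=\sigma_h.$$
In particular, $\sigma\ge0$.

For any scheme $\omega=(Z^\star,u)$, summing between consecutive resets gives
$$X_\omega(g)=\underbrace{\sum_hI_hu_hD_h}_{J_u}+\sum_hI_hu_hb_h+\underbrace{\sum_h(1-I_h)W_h\big(v_h(s_h)-g_h(s_h,a_h)\big)}_{G_u}.\tag{5}$$
If $h<k$ and $I_k=1$, then $D_h$ is determined by the history through $s_k$. The terms of $J_u$ are therefore orthogonal. It follows that
$$\mathbb EJ_u=0,\qquad\|J_u\|^2\le C[u,\sigma],\qquad0\le G_u\le CH.$$

**Step 2: one test controls all bounded weights.** Fix $\lambda>0$ and let
$$u=\lim_{n\to\infty}C\,\mathrm{sig}\big(n(b-\lambda\sigma)\big).$$
The function $b-\lambda\sigma$ is linear plus $\lambda q^2$, so $(Z^\star,u)\in\Omega$. Moreover, $ub\ge0$ and $u(b-\lambda\sigma)=C(b-\lambda\sigma)_+$.

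Since $g\in\mathcal G$, Lemma 2 applies to (5) with $J=J_u$. It gives
$$[u,b]\le8\kappa\sqrt{C[u,\sigma]}+40\chi\le\lambda[u,\sigma]+16C\kappa^2/\lambda+40\chi .$$
Every $w$ with values in $[0,C]$ satisfies $wb_+\le\lambda w\sigma+u(b-\lambda\sigma)$. Hence, however complicated $w$ is,
$$[w,b_+]\le\lambda[w,\sigma]+16C\kappa^2/\lambda+40\chi\qquad\text{for all }\lambda>0.\tag{6}$$

**Step 3: showing that $Q^\star\in\mathcal G^\star$.** We have $\psi(q)-\psi(v)=e\,(3-q-v)\le3b_+$. By (2),
$$[w^\star,\sigma]=[w^\star,\psi(q)-\psi(v)]+\mathbb E\psi(v_1(s_1))\le3[w^\star,b_+]+2 .$$
Insert this into (6) with $\lambda=\eta/6$, and use $C\kappa^2\le\eta^2$ and $\eta\le1$. We obtain
$$[w^\star,b_+]\lesssim\eta,\qquad[w^\star,\sigma]\lesssim1.\tag{7}$$
Equation (2) also gives
$$[w^\star,e]=V_1^\star(\rho)-v_1(\rho).\tag{8}$$
Since $e\le b$, every $g\in\mathcal G$ has $v^g_1(\rho)\ge V_1^\star(\rho)-O(\eta)$.

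We have $Q^\star\in\mathcal G$ by Lemma 1, because $\mathbb EX_\omega(Q^\star)=0$ for all $\omega$. That lemma also gives $|\mathbb E_Kv_1^g(s_1)-v_1^g(\rho)|\le\eta$ for all $g\in\mathcal F$. Thus $Q^\star\in\mathcal G^\star$ when $c_1$ is large enough.

**Step 4: transferring the variance bound to $w^\circ$.** From now on, let $g\in\mathcal G^\star$. Comparing with $Q^\star\in\mathcal G$ gives $v_1(\rho)\le V_1^\star(\rho)+O(\eta)$. By (7) and (8),
$$-[w^\star,e]\lesssim\eta,\qquad[w^\star,|e|]=2[w^\star,e_+]-[w^\star,e]\lesssim\eta.\tag{9}$$

For $s\in Z_h^\star$, we have
$$V_h^\star(s)-v_h(s)=\big(e_h+\bar P_h(V^\star-v)\big)(s,\pi^\star).$$
Iterating shows that $|V_h^\star-v_h|\le y_h$ on $Z_h^\star$, where $y_h(s)$ is the mean of $\sum_{j\ge h}I_j|e_j|$ under $\pi^\star$ started from $s_h=s$.

Consequently $|q-Q^\star|\le\bar Py$. The bound $\bar Py$ is linear, so Lemma 4(1), (2) and (9) give
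$$[w^\circ,\bar Py]=[w^\star,\bar Py]\le[w^\star,y]\le H[w^\star,|e|]\lesssim H\eta .$$
The weights $w^\circ$ and $w^\star$ agree on the linear function $\sigma+q^2$ and on $(Q^\star)^2$. Therefore
$$[w^\circ,\sigma]-[w^\star,\sigma]=[w^\star-w^\circ,\ q^2-(Q^\star)^2]\le3[w^\star+w^\circ,\bar Py]\lesssim H\eta .$$
With $\eta'=\eta+1/H$, this and (7) show that $[w^\circ,\sigma]\lesssim H\eta'$.

**Step 5: bounding the whole residual.** Apply (6) with $w=w^\circ$ and $\lambda=1/H$ to get $[w^\circ,b_+]\lesssim\eta'$. Since $b$ is linear, (9) gives
$$[w^\circ,b]=[w^\star,b]\ge[w^\star,e]\ge-O(\eta).$$
Hence $[w^\circ,|b|]\lesssim\eta'$.

Let $J=J_{w^\circ}+\sum_hI_hw_h^\circ b_h$. Because $|b|\le2$,
$$-\mathbb EJ\lesssim\eta,\qquad\|J\|^2\le2C[w^\circ,\sigma]+4CH[w^\circ,|b|]\lesssim CH\eta'.$$
Apply Lemma 2 to $X_{\omega^\circ}(g)=G_{w^\circ}+J$. It gives
$$\mathbb EG_{w^\circ}\lesssim\eta+\sqrt{\chi\eta'}+\chi\lesssim\eta',$$
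so $\|G_{w^\circ}\|^2\lesssim CH\eta'$. Thus $\|X_{\omega^\circ}(g)\|^2\lesssim CH\eta'$. Finally, by Lemma 1,
$$\|X_{\omega^\circ}(g)\|_K^2\lesssim CH\eta'+CH\chi\lesssim C(1+H\eta).$$
This is (1) for large enough $c_2$. ∎

## Appendix D. Proof of the lower bound (Theorem 3)

We adapt the tabular construction of Xie et al. (2021b) to two actions, and return to the original reward units. Let
$$m=\lfloor d/2\rfloor-3,\qquad L=\lfloor H/4\rfloor,\qquad\Delta=\min\Big\{\frac12,\ \sqrt{\frac{CmH}{12K}}\Big\}.$$

**The instances.** The states are $0,1,\dots,m,\oplus,\ominus$ and the actions are $\pm1$. One-hot features satisfy Assumption 1. The reward is one at $\oplus$ and zero elsewhere.

Episodes start at $0$. There, action $+1$ leads to a uniform state in $\{1,\dots,m\}$, and action $-1$ leads to $\ominus$.

An instance is indexed by signs $\zeta_{i,h}$ for $1\le i\le m$ and $2\le h\le L+1$. At such a pair $(i,h)$, action $a$ leads to $\oplus$ with probability $(1+a\zeta_{i,h}\Delta)/(2H)$ and to $\ominus$ with probability $(1-a\zeta_{i,h}\Delta)/(2H)$. Otherwise the state stays at $i$. All remaining transitions are self-loops.

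**Coverage.** The behavior policy plays $+1$ at state $0$ with probability $2/C$. It is uniform on $\{1,\dots,m\}$ and plays $+1$ at $\oplus$ and $\ominus$. Consider the optimal policy that plays $\zeta_{i,h}$ where this is defined and $+1$ elsewhere. Its density ratio is $C/2$ at state $0$, is $C$ on $\{1,\dots,m\}$, and is at most $(1+\Delta)C/2$ at $\oplus$ and $\ominus$. So $C^\star\le C$.

**Suboptimality.** Forcing action $+1$ at state $0$ can only improve a policy. After this change, each pair $(i,h)$ is reached with probability at least $3/(4m)$. The wrong action there has gap $\Delta(H-h)/H\ge\Delta/2$. Hence
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\ge\frac{3\Delta}{8m}\sum_{i,h}\widehat\pi_h(-\zeta_{i,h}\,|\,i).$$

**Indistinguishability.** If two instances differ in one sign, the KL divergence between their datasets is at most
$$K\cdot\frac{2}{Cm}\cdot\frac\Delta H\log\frac{1+\Delta}{1-\Delta}\le\frac{6K\Delta^2}{CmH}\le\frac12 .$$
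By Pinsker's inequality, their total variation distance is at most $1/2$. Under independent uniform signs, each term $\widehat\pi_h(-\zeta_{i,h}|i)$ therefore has mean at least $1/4$.

Some instance thus has expected suboptimality at least $3\Delta L/32$. Since $m\gtrsim d$ and $L\gtrsim H$, this proves the theorem. ∎
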